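\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[square,numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{^{\intercal}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A first-order global maximum principle for nondegenerate fully coupled
forward-backward stochastic systems, and a sharp threshold for its sufficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

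\textbf{Abstract}. The global maximum principle of Hu, Ji and Xue
\cite{HJX,HJX-note} for fully coupled forward-backward stochastic control
systems is only a necessary condition. We ask when a principle of this kind
characterizes optimality without convexity. We work in the weak formulation,
with a compact control domain, a bounded drift, and a bounded uniformly
nondegenerate $n\times n$ diffusion $\sigma$ which may depend on the control
and nonlinearly on $z$. We assume that the Bellman equation has a bounded
classical solution, and verify this when the dependence of $\sigma$ on $z$ is
weak. We replace the second-order adjoint process by $q\sigma^{-1}$, required
to be symmetric, and add the identity $Z=\sigma\T p$. The resulting first-order
principle is necessary for optimality. It is also sufficient, with $q$ possibly
unbounded, if $n=1$ or if the covariances of different controls satisfy an
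explicit closeness condition. For covariances $sI$ with $1\le s\le\lambda$ and
$n\geq2$, sufficiency holds for $\lambda<(\sqrt n+1)/(\sqrt n-1)$. For every
$\lambda$ above this number it fails in an example with smooth data and bounded
$q$. The same method shows that the second-order BSDE of
$v_t+\frac\lambda2\Delta v=0$, driven by Brownian motion, has at most one
bounded solution if and only if $|\lambda-1|\le(\lambda+1)/\sqrt n$.

\section{Introduction}

Peng \cite{Peng90} showed that a control entering the diffusion and taking
values in a nonconvex set can be treated by a second-order adjoint equation.
The corresponding problem for recursive utilities, raised in \cite{Peng99}, was
solved by Hu \cite{Hu17} after earlier work of Yong \cite{Yong10} and Wu
\cite{Wu13}. Quadratic generators are treated in \cite{HJXu,HLW}. Hu, Ji and
Xue \cite{HJX} considered the minimization of $Y(0)$ subject to the fully
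coupled forward-backward stochastic differential equation (FBSDE)
\begin{equation}\label{state}
\left\{
\begin{array}{rl}
dX(t)=&b(t,X(t),Y(t),Z(t),u(t))dt+\sigma(t,X(t),Y(t),Z(t),u(t))dB(t),\\
dY(t)=&-g(t,X(t),Y(t),Z(t),u(t))dt+\ip{Z(t)}{dB(t)},\\
X(0)=&x_0,\quad Y(T)=\phi(X(T)),
\end{array}
\right.
\end{equation}
and obtained a global maximum principle under weak coupling. In
\cite{HJX-note} they sought to free that principle from any particular
solvability condition. They require that (\ref{state}) and its linearizations
be uniquely solvable and that a quadratic first-order adjoint equation have a
solution $(p,q)$. In addition, either $q$ is bounded, or $\sigma$ is linear in
$z$ and $L^p$-estimates hold.

Besides weak coupling and monotonicity, the third classical hypothesis for
FBSDEs is nondegeneracy of $\sigma$ \cite{MaYong}. Under this hypothesis we ask
for more than a necessary condition: \emph{is there a maximum principle whose
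solutions are exactly the optimal controls?} The principle of
\cite{Peng90,HJX,HJX-note} does not have this property even for $n=1$
(Remark~\ref{rem-peng}). The classical sufficiency theorems assume convexity
\cite{Zhou96,YongZhou}. Zhou and Lu \cite{ZhouLu} show that critical points
among smooth feedback controls are optimal if the Hamiltonian is strongly
concave in the control. There the cost is a smooth function of $(t,x)$, which
is not so for an adapted control.

We call a solution of (\ref{state}) \emph{extremal} if the first-order adjoint
equation has a solution with $Z=\sigma\T p$ and $q\sigma^{-1}$ symmetric, and
the inequality of \cite{HJX,HJX-note} holds with $q\sigma^{-1}$ in place of the
second-order adjoint process. Our standing hypotheses are
Assumptions~\ref{A1} and~\ref{A2}. They comprise a compact control domain,
bounded $b$ and $\sigma$, uniform nondegeneracy, and a classical solution of
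the Bellman equation. Such a solution exists when the Lipschitz constant of
$\sigma$ in $z$ is small, with no smallness of the horizon or of the other
couplings. We use the weak formulation and do not assume that (\ref{state}) is
solvable for every control. The results are as follows.

\begin{itemize}
\item[(1)] Every optimal system is extremal. Conversely, every extremal system
is optimal if $n=1$ or, more generally, under the closeness condition
(\ref{close}) with $\kappa>0$ (Theorem~\ref{main}). Here $\sigma$ may be
nonlinear in $z$, and $q$ is only assumed to be pathwise square integrable.

\item[(2)] If $n\geq2$ and $\sigma\sigma\T=sI$ with $1\le s\le\lambda$, the
converse holds for
\[
\lambda<\lambda_n:=\frac{\sqrt n+1}{\sqrt n-1},
\]
and also for $\lambda=\lambda_n$ when $q$ is bounded. For each
$\lambda>\lambda_n$ there is an extremal control with bounded $q$ which is not
optimal (Theorem~\ref{counter}). We do not claim that (\ref{close}) is sharp
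for anisotropic covariances.

\item[(3)] Along an extremal, $(Y,p,q\sigma^{-1})$ solves a second-order BSDE
of the type introduced by Cheridito, Soner, Touzi and Victoir \cite{CSTV}.
Their uniqueness theorem requires the third component to be locally Lipschitz
along $(t,X(t))$. Soner, Touzi and Zhang \cite{STZ} showed that uniqueness
fails among square integrable solutions. To our knowledge, the intermediate
case of bounded measurable solutions was undecided. For a nondegenerate forward
diffusion, and given a viscosity solution and a comparison principle for the
PDE, we remove the Lipschitz requirement in dimension one, and under a
closeness condition in higher dimensions. For the heat equation this condition
is necessary and sufficient (Theorems~\ref{2bsde} and~\ref{heat}).
\end{itemize}

The necessity in (1) is essentially the known relation between the adjoint
processes and a smooth value function \cite{YongZhou,HJX-DPP}. We prove it
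without third derivatives. The new points are the converse and its threshold.
They rest on Lemma~\ref{key}, which replaces the small-time analysis of double
stochastic integrals in \cite{CSTV} by a Lyapunov function and needs no time
regularity of $q$. Condition (\ref{close}) resembles the condition of Cordes
\cite{Cordes}, but compares two covariances with each other. The envelopes in
Section~5 are close to the stochastic target problems of \cite{CSTV} and the
nodal sets of \cite{MZZ}. The idea of reaching zero in finite time by raising
frequencies goes back to counterexamples to unique continuation such as
\cite{Miller}.

Section 2 formulates the problem. Section 3 contains the maximum principle and
Section 4 the counterexample. Section 5 treats second-order BSDEs. The Bellman
equation is solved in the appendix.

\section{Preliminaries and problem formulation}

For matrices we write $\ip MN=\tr(MN\T)$ and $|M|^2=\ip MM$. The space of
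symmetric $n\times n$ matrices is $\mathbb S^n$, and
\[
\mathbb S^n_1=\{M\in\mathbb S^n:\ 1\text{ is an eigenvalue of }M\}.
\]
For a function $W(t,x)$, $DW$ and $D^2W$ are its gradient and Hessian in $x$.
Relations between integrands hold $dt\times d\mathbb P$-a.e. Positive constants
$c$ and $C$ may change from one occurrence to the next.

\subsection{Problem formulation}

The control domain $U$ is a nonempty compact subset of a Euclidean space, and
\[
(b,\sigma,g):[0,T]\times\R^n\times\R\times\R^n\times U\to
\R^n\times\R^{n\times n}\times\R,\qquad\phi:\R^n\to\R.
\]

\begin{assumption}\label{A1}
(i) $b,\sigma,g$ and their first derivatives in $(x,y,z)$ are continuous, and
are Lipschitz in $(t,x,y,z)$ uniformly in $u$.

(ii) $b$, $\sigma$ and $g(t,x,0,0,u)$ are bounded, $\sigma\sigma\T\geq cI$,
and $\phi\in C_b^3(\R^n)$.
\end{assumption}

We denote by $c_z$ the Lipschitz constant of $\sigma$ in $z$ for the operator
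norm.

An \emph{admissible system} consists of a filtered probability space with an
$n$-dimensional Brownian motion $B$, a progressively measurable $U$-valued
process $u$, and an adapted solution $(X,Y,Z)$ of (\ref{state}) such that
$Y(0)$ is deterministic and $\E[\sup_t|Y(t)|^2+\int_0^T|Z(t)|^2dt]<\infty$. It
is \emph{optimal} if it minimizes $J=Y(0)$ among all admissible systems. For
the strong formulation see Remark~\ref{strong}. Along an admissible system we
abbreviate $\psi(t)=\psi(t,X(t),Y(t),Z(t),u(t))$ for
$\psi=b,\sigma,g$ and $a=\sigma\sigma\T$.

\section{Stochastic maximum principle}

If $c_z|p|<1$, the algebraic equation
\[
z=\sigma(t,x,y,z,v)\T p
\]
has a unique solution $z=\zeta(t,x,y,p,v)$ by the contraction principle. This
solution is $C^1$ in $(x,y,p)$. It is bounded and Lipschitz in $(t,x,y,p)$ when
$p$ stays in a closed ball contained in $\{c_z|p|<1\}$. For $P\in\mathbb S^n$
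put
\[
G(t,x,y,p,P,v)=\Big(g+\ip pb+\frac12\ip Pa\Big)(t,x,y,\zeta(t,x,y,p,v),v),
\qquad F=\min_{v\in U}G.
\]
The Bellman equation of the problem (see \cite{LiWei}) is
\begin{equation}\label{HJB}
W_t+F(t,x,W,DW,D^2W)=0,\qquad W(T,\cdot)=\phi .
\end{equation}

\begin{assumption}\label{A2}
Equation (\ref{HJB}) has a solution such that $W,W_t,DW,D^2W$ are bounded and
uniformly continuous, and $c_z\|DW\|_\infty<1$.
\end{assumption}

By Lemma~\ref{pde}, this follows from Assumption~\ref{A1} if $c_z$ is small,
and in particular if $\sigma$ does not depend on $z$.

Let $H(t,x,y,z,v,p,q)=g+\ip pb+\ip q\sigma$. The first-order adjoint equation
of \cite{HJX,HJX-note}, written for an $n$-dimensional noise, is
\begin{equation}\label{adj}
\left\{
\begin{array}{rl}
dp(t)=&-\left[H_x(t)+H_y(t)p(t)+K_1(t)\T H_z(t)\right]dt+q(t)dB(t),\\
p(T)=&D\phi(X(T)),
\end{array}
\right.
\end{equation}
where
\[
K_1=(I-\Sigma_z)^{-1}(\Sigma_x+\Sigma_yp\T+q\T).
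\]
Here $\Sigma_x,\Sigma_y,\Sigma_z$ are the derivatives of
$(x,y,z)\mapsto\sigma(t,x,y,z,u(t))\T p(t)$ at $(X(t),Y(t),Z(t))$. The
generator is quadratic in $q$. For $v\in U$, let $\Delta$ solve
\[
\Delta=\delta\sigma\T p(t),\qquad
\delta\sigma=\sigma(t,X(t),Y(t),Z(t)+\Delta,v)-\sigma(t).
\]
The Hamiltonian of \cite{HJX,HJX-note} is
\[
\mathcal H(t,v;P)=H(t,X(t),Y(t),Z(t)+\Delta,v,p(t),q(t))
+\frac12\ip{P\delta\sigma}{\delta\sigma}.
\]
In those papers $P$ solves a second-order adjoint equation.

\begin{definition}\label{extremal}
An admissible system is extremal if (\ref{adj}) has an adapted solution with
$p$ bounded, $c_z\|p\|_\infty<1$ and $\int_0^T|q(t)|^2dt<\infty$ a.s., such that
\begin{gather}
Z(t)=\sigma(t)\T p(t),\qquad P(t):=q(t)\sigma(t)^{-1}\in\mathbb S^n,\label{M1}\\
\mathcal H(t,v;P(t))\geq\mathcal H(t,u(t);P(t))\qquad\text{for all }v\in U.
\label{M2}
\end{gather}
\end{definition}

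Under (\ref{M1}) we have $Z+\Delta=\zeta(t,X,Y,p,v)$, and expanding the square
gives
\[
\mathcal H(t,v;P)=G(t,X,Y,p,P,v)+\tfrac12\ip P{a(t)}.
\]
Hence (\ref{M2}) is equivalent to
\begin{equation}\label{M3}
g(t)+\ip{p(t)}{b(t)}+\tfrac12\ip{P(t)}{a(t)}=F(t,X(t),Y(t),p(t),P(t)).
\end{equation}

\subsection{Necessary condition}

\begin{lemma}\label{verif}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold. Every admissible system
satisfies $0\le Y(t)-W(t,X(t))\le C$. Optimal systems exist, and the optimal
value is $W(0,x_0)$. Along any optimal system,
\begin{equation}\label{opt}
Y=W,\qquad Z=\zeta(t,X,W,DW,u),\qquad W_t+G(t,X,W,DW,D^2W,u)=0,
\end{equation}
where $W$ and its derivatives are evaluated at $(t,X(t))$.
\end{lemma}

\begin{proof}
Put $V=Y-W$, $N=Z-\sigma(t)\T DW$ and $\varpi=W_t+G(t,X,W,DW,D^2W,u)$. The
process $\varpi$ is bounded and nonnegative. Since $c_z\|DW\|_\infty<1$,
\[
|Z-\zeta(t,X,W,DW,u)|\le C(|V|+|N|).
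\]
It\^o's formula therefore gives
\[
dV=-(\varpi+\beta_1V+\ip{\beta_2}N)dt+\ip N{dB},\qquad V(T)=0,
\]
with bounded $\beta_1,\beta_2$. Under an equivalent measure $\mathbb Q$,
\[
V(t)=\E^{\mathbb Q}\Big[\int_t^Te^{\int_t^s\beta_1dr}\varpi(s)ds\,\Big|\,
\mathcal F_t\Big].
\]
Thus $0\le V\le C$. Moreover $V(0)=0$ forces $\varpi=0$, $V=0$ and $N=0$, which
is (\ref{opt}).

Let $u^*(t,x)$ be a Borel minimizer of $G(t,x,W,DW,D^2W,\cdot)$. Insert $y=W$,
$z=\zeta(t,x,W,DW,u^*)$ and $u=u^*$ in the forward equation. Its coefficients
are then bounded, Borel and uniformly nondegenerate, so it has a weak solution
\cite[Section 2.6]{Krylov80}. By It\^o's formula this yields an admissible
system with $Y(0)=W(0,x_0)$.
\end{proof}

\begin{remark}\label{strong}
\rm Suppose that, on a Brownian filtration, (\ref{state}) is solvable for every
control. Suppose also that adding a process $\varpi$ to $g$ changes $Y(0)$ by at
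most $C\|\varpi\|_{L^2}$, uniformly in the control. Then the strong problem also
has the value $W(0,x_0)$, so Theorem~\ref{main} characterizes its optimal
controls.

Indeed, use the control $u^*(t_i,X(t_i))$ on each interval $[t_i,t_{i+1})$ of a
partition. The forward equation in the last proof is then Lipschitz on each
interval. The triple $(X,W,\zeta)$ solves (\ref{state}) with $g-\varpi$ in place
of $g$. By uniform continuity, $\|\varpi\|_{L^2}$ tends to zero with the mesh.
\end{remark}

\begin{lemma}\label{nec}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold. Every optimal system is
extremal, with $p(t)=DW(t,X(t))$ and $q(t)=D^2W(t,X(t))\sigma(t)$.
\end{lemma}

\begin{proof}
Relations (\ref{M1}) and (\ref{M3}) follow from (\ref{opt}), so it remains to
prove (\ref{adj}). Fix $e\in\R^n$. A superscript $h$ on $W$ or on its
derivatives means evaluation at $(t,X(t)+he)$. For $\psi=b,a,g$ let
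\[
\psi^h=\psi(t,X+he,W^h,z^h,u),\qquad z^h=\zeta(t,X+he,W^h,DW^h,u).
\]
The drift of $W^h$ is $W_t^h+\ip{b^0}{DW^h}+\frac12\ip{a^0}{D^2W^h}$, and that of
$W^0=Y$ is $-g^0$. By (\ref{HJB}), the drift of $W^h-W^0$ is at least $-\rho^h$,
where
\[
\rho^h=g^h-g^0+\ip{b^h-b^0}{DW^h}+\tfrac12\ip{a^h-a^0}{D^2W^h}.
\]
Hence
\[
\Pi^h(t)=\frac1h\Big[W^h-W^0+\int_0^t\rho^hds
-\int_0^t\ip{DW^h-DW^0}{\sigma(s)dB(s)}\Big]
\]
is nondecreasing for $h>0$ and nonincreasing for $h<0$.

Differentiating the algebraic equation gives $\partial_hz^h|_{h=0}=K_1e$.
Therefore $\rho^h/h\to\ip e{H_x+H_yp+K_1\T H_z}$ boundedly as $h\to0$. For each
$t$, $\Pi^h(t)$ converges in $L^2$ to
\[
\Big\langle e,\ p(t)+\int_0^t(H_x+H_yp+K_1\T H_z)ds-\int_0^tq\,dB\Big\rangle .
\]
This process is both nondecreasing and nonincreasing, so it is constant.
\end{proof}

\subsection{A comparison lemma}

In the next lemma $\xi$ and $\Gamma$ play the roles of a gradient and a Hessian
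of $V$. However, $V$ need not be a function of a Markov process.

\begin{lemma}\label{key}
Let $t_1\le\tau\le T$, where $\tau$ is a stopping time. Let $V$ and $\xi$ be
bounded It\^o processes on $[t_1,\tau]$, with values in $\R$ and $\R^n$, such that
\[
dV=\mu\,dt+\ip\xi{\sigma dB},\qquad d\xi=\alpha\,dt+\Gamma\sigma dB,\qquad
\Gamma\in\mathbb S^n,\quad a=\sigma\sigma\T .
\]
Suppose that there are constants $K\geq1$, $\epsilon>0$, $\kappa\in(0,1)$ and a
process $\beta$ such that

(i) $K^{-1}I\le a\le KI$, $|\xi|\le K$, and
$|\beta|+|\alpha-\Gamma\beta|\le K(1+|\Gamma|)$;

(ii) $\mu\geq\epsilon-K(|\xi|+|\Gamma|)$;

(iii) whenever $\gamma>0$ and $-\gamma$ is an eigenvalue of $\Gamma$,
\[
\mu\geq\epsilon-K|\xi|-\frac{1-\kappa}{2\gamma}\ip a{\Gamma^2}.
\]
Then $V(t_1)\le\operatorname{ess\,sup}V(\tau)$ a.s.
\end{lemma}

\begin{proof}
Put $\Lambda=64K^5/\kappa$, and let
$0<\vartheta\le\min\{\epsilon/(12K),\kappa/(320K^2)\}$. Choose
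$\gamma_0\in(0,1]$ such that
\begin{equation}\label{gamma0}
\frac\epsilon4-3Kx+\frac{x^2}{4K\gamma_0}\geq x^2\qquad\text{for all }x\geq0.
\end{equation}
Define
\[
\gamma(r)=R(r+\iota)^{\kappa/2}e^{-\Lambda r},\qquad
\psi(\xi)=\int_0^{|\xi|}\frac r{\gamma(r)}dr.
\]
Here $R=Ke^{\Lambda K}/\vartheta$, so that $r\le\vartheta\gamma(r)$ on $[0,K]$,
and $\iota>0$ is so small that $\gamma(0)<\gamma_0$. Write $r=|\xi|$,
$\gamma=\gamma(r)$ and $\nu=\xi/r$, with $\nu=0$ if $r=0$. The function $\psi$ is
$C^2$, and for $r\le K$,
\[
0\le\psi\le K\vartheta,\qquad D\psi=\frac\xi\gamma,\qquad
D^2\psi=\frac1\gamma\Big(I-\frac{r\gamma'}\gamma\nu\nu\T\Big)
\geq\frac1\gamma\Big[\Big(1-\frac\kappa2\Big)I+\Lambda r\nu\nu\T\Big].
\]
The process $\Phi=V+\psi(\xi)$ satisfies $d\Phi=m\,dt+\ip N{\sigma dB}$, where
$N=\xi+\Gamma\xi/\gamma$. Since
\[
\ip{D\psi}\alpha=\ip{D\psi}{\alpha-\Gamma\beta}+\ip{N-\xi}\beta,
\]
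we have $m\geq m_0-K(1+|\Gamma|)|N|$, with
\[
m_0=\mu-K(\vartheta+r)(1+|\Gamma|)+\frac1{2\gamma}
\Big[\Big(1-\frac\kappa2\Big)\ip a{\Gamma^2}+\frac{\Lambda r}K|\Gamma\nu|^2\Big].
\]
We claim that
\begin{equation}\label{claim}
m_0\geq c(1+|\Gamma|)^2-C|N|^2
\end{equation}
with deterministic constants, which may depend on all the parameters above. Note
that $\gamma$ is bounded on $[0,K]$ and that $\ip a{\Gamma^2}\geq|\Gamma|^2/K$.

\emph{Case 1: $\gamma\le\gamma_0$.} Then $r\le\vartheta$. By (ii) and
(\ref{gamma0}),
\[
m_0\geq\epsilon-3K\vartheta-3K|\Gamma|+\frac{|\Gamma|^2}{4K\gamma_0}
\geq\frac\epsilon2+|\Gamma|^2.
\]

\emph{Case 2: $\gamma>\gamma_0$ and $|N|\geq\kappa r/4$.} Since
$\gamma(0)<\gamma_0$, both $r$ and $|N|$ are bounded below by a positive
constant. By (ii), $m_0\geq c(1+|\Gamma|)^2-C$, and (\ref{claim}) follows.

\emph{Case 3: $|N|<\kappa r/4$.} This means that
$|\Gamma\nu+\gamma\nu|<\kappa\gamma/4$. Hence $|\Gamma|\geq|\Gamma\nu|\geq\gamma/2$.
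Being symmetric, $\Gamma$ has an eigenvalue $-\tilde\gamma$ with
$\tilde\gamma\geq(1-\kappa/4)\gamma$. Apply (iii) to $\tilde\gamma$ and use
$(1-\kappa)/(1-\kappa/4)\le1-3\kappa/4$. With $Q=\kappa|\Gamma|^2/(32K\gamma)$, we
get
\[
m_0\geq\epsilon-K\vartheta-(2Kr+K\vartheta|\Gamma|)-Kr|\Gamma|+4Q
+\frac{\Lambda r\gamma}{8K}.
\]
Since $r\le\vartheta\gamma\le2\vartheta|\Gamma|$ and $r\le K$,
\[
2Kr+K\vartheta|\Gamma|\le\frac{10K\vartheta|\Gamma|^2}\gamma\le Q,\qquad
Kr|\Gamma|\le Q+\frac{8K^3r^2\gamma}\kappa\le Q+\frac{\Lambda r\gamma}{8K}.
\]
Thus $m_0\geq\epsilon/2+2Q$. This proves (\ref{claim}).

By (\ref{claim}) and Young's inequality, $m\geq-C_1\ip{aN}N$ for some $C_1>0$.
So $\exp(2C_1\Phi)$ is a bounded local submartingale, and hence a submartingale.
It follows that
\[
V(t_1)\le\Phi(t_1)\le\operatorname{ess\,sup}V(\tau)+K\vartheta.
\]
Let $\vartheta\to0$.
\end{proof}

\subsection{Maximum principle}

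We say that the \emph{closeness condition} holds with constant $\kappa\in[0,1)$ if
\begin{equation}\label{close}
\ip{a-a'}M\le(1-\kappa)\ip a{M^2}\qquad\text{for all }M\in\mathbb S^n_1,
\end{equation}
whenever $a$ and $a'$ are the values of
$\sigma\sigma\T(t,x,y,\zeta(t,x,y,p,v),v)$ at two points $v\in U$ and at the same
$(t,x,y,p)$, with $c_z|p|<1$.

If $n=1$, then $M=1$ and (\ref{close}) reads $a'\geq\kappa a$. This holds for some
$\kappa>0$ by Assumption~\ref{A1}. If $a=sI$ and $a'=s'I$, we optimize over the
other $n-1$ eigenvalues of $M$, and (\ref{close}) becomes
\begin{equation}\label{scalar}
(n-1)(s-s')^2\le4(1-\kappa)s(s'-\kappa s).
\end{equation}
For $\kappa=0$ this is $|s-s'|\le(s+s')/\sqrt n$. So if $n\geq2$ and
$\sigma\sigma\T=sI$ with $1\le s\le\lambda$, the condition holds with some $\kappa>0$
when $\lambda<\lambda_n$, and with $\kappa=0$ when $\lambda=\lambda_n$.

\begin{theorem}\label{main}
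Suppose that Assumptions~\ref{A1} and~\ref{A2} hold.

(i) Optimal systems exist. Each of them is extremal, with bounded $q$.

(ii) If the closeness condition holds with $\kappa>0$, in particular if $n=1$,
then an admissible system is optimal if and only if it is extremal.

(iii) If the closeness condition holds with $\kappa=0$, then an admissible system
is optimal if and only if it is extremal with bounded $q$.
\end{theorem}

\begin{proof}
Part (i) is contained in Lemmas~\ref{verif} and~\ref{nec}. Consider now an
extremal system which is not optimal. Let $C_0$ be a Lipschitz constant of $F$ in
$y$ on the set where $|p|\le\|p(\cdot)\|_\infty\vee\|DW\|_\infty$ and
$|P|\le\|D^2W\|_\infty$. Put $\chi(t)=e^{(C_0+1)(T-t)}$. Let $s$ be the least number
such that, almost surely,
\[
0\le Y(t)-W(t,X(t))\le s\chi(t)\qquad\text{for all }t\in[0,T].
\]
By Lemma~\ref{verif}, $0<s<\infty$.

Let $\widetilde W$ be a mollification of $W$ in $x$ such that
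$\widetilde W,\widetilde W_t,D\widetilde W,D^2\widetilde W$ are uniformly within
$\eta$ of $W,W_t,DW,D^2W$. Define
\[
V=Y-\widetilde W(t,X)-s\chi,\qquad\xi=p-D\widetilde W(t,X),\qquad
\Gamma=P-D^2\widetilde W(t,X).
\]
By (\ref{M1}), these processes have the form required in Lemma~\ref{key}. The
only superlinear term in the generator of (\ref{adj}) is
$q(I-\Sigma_z\T)^{-1}H_z$, and $q=(\Gamma+D^2\widetilde W)\sigma$. So hypothesis (i)
of that lemma holds with $\beta=-\sigma(I-\Sigma_z\T)^{-1}H_z$.

By (\ref{M3}), the drift of $V$ is
\[
\mu=-F(t,X,Y,p,P)-\widetilde W_t+\ip{b(t)}\xi+\tfrac12\ip{a(t)}\Gamma+(C_0+1)s\chi .
\]
Let $a'$ be the covariance at a minimizer of $G(t,X,Y,p,D^2\widetilde W,\cdot)$. Then
\begin{align*}
F(t,X,Y,p,P)&\le F(t,X,Y,p,D^2\widetilde W)+\tfrac12\ip{a'}\Gamma\\
&\le-\widetilde W_t+C_0s\chi+C(\eta+|\xi|)+\tfrac12\ip{a'}\Gamma,
\end{align*}
where $C$ does not depend on $\eta$. Fix $\eta\le s/4$ with $C\eta\le s/2$. We obtain
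\begin{equation}\label{drift}
\mu\geq\frac s2-C|\xi|+\frac12\ip{a(t)-a'}\Gamma .
\end{equation}
This gives hypothesis (ii). If $-\gamma<0$ is an eigenvalue of $\Gamma$, then
$M=-\Gamma/\gamma$ belongs to $\mathbb S^n_1$, and (\ref{close}) gives
\[
\frac12\ip{a(t)-a'}\Gamma\geq-\frac{1-\kappa}{2\gamma}\ip{a(t)}{\Gamma^2}.
\]
If $\kappa>0$, this is hypothesis (iii). If $\kappa=0$ and $q$ is bounded, the last
term of (\ref{drift}) is bounded. Multiplying it by $1-\kappa'$ changes it by at
most $s/4$ for small $\kappa'>0$. So hypothesis (iii) holds with $\kappa'$ and
$\epsilon=s/4$.

Lemma~\ref{key} now gives $V(t)\le\operatorname{ess\,sup}V(T)\le-s+\eta$ for every
$t$. Thus $Y-W\le s\chi-s/2$, which contradicts the minimality of $s$.
\end{proof}

\begin{remark}\label{rem-peng}
\rm With the second-order adjoint process in place of $q\sigma^{-1}$, sufficiency
fails already for $n=1$. Take $u=(v,\theta)\in\{1,2\}\times[0,2\pi]$, $b=\phi=0$,
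$\sigma=v$ and
\[
g=1-\cos(x-\theta)+T(v-1)/4.
\]
Choose $\theta(t)=X(t)$ modulo $2\pi$, with $v=2$ on $[0,T/2]$ and $v=1$
afterwards. Then $Z=p=q=0$, and the second-order adjoint process is $T-t$. This
control minimizes $\mathcal H(t,\cdot\,;T-t)$. Its cost is $T^2/8$, while the
optimal value is $0$.
\end{remark}

\section{The case when the closeness condition fails}

In this section we show that $\lambda_n$ cannot be increased. For a unit vector
$\nu$ and $\theta\in\R$, let
\[
M_\theta(\nu)=\nu\nu\T+\theta(I-\nu\nu\T).
\]
For $\theta=(1-\lambda)/2$ we denote this matrix by $M_*(\nu)$. Its trace and norm do
not depend on $\nu$, and
\begin{equation}\label{gain}
(1-\lambda)\tr M_*-|M_*|^2=\frac{(n-1)(\lambda-1)^2}4-\lambda .
\end{equation}
For $\lambda\geq0$, this number is positive exactly when
$|\lambda-1|>(\lambda+1)/\sqrt n$.

\begin{theorem}\label{counter}
Let $n\geq2$, $\lambda>\lambda_n$ and $T>0$. There are a compact set
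$U\subset[1,\lambda]$ and a function $g(t,x,u)$, bounded and continuous together
with all its derivatives in $(t,x)$, with the following properties. The problem
\[
dX(t)=\sqrt{u(t)}\,dB(t),\qquad J=\E\int_0^Tg(t,X(t),u(t))dt
\]
satisfies Assumptions~\ref{A1} and~\ref{A2}. It has an extremal control, adapted
to the Brownian filtration and with bounded $p$ and $q$, which is not optimal.
\end{theorem}

\begin{proof}
\emph{Step 1: the data.} By (\ref{gain}), $\tr M_*<0$ and
$2<|M_*|^2<(\lambda-1)|\tr M_*|$. Choose $c_*>0$, $\delta\in(0,1/4)$ and an integer
$l_0\geq2$ such that
\begin{equation}\label{const}
\frac{|M_*|^2+6\delta}{1-4\delta}\le2c_*\le
e^{-2\delta}\Big(\lambda-1-\frac1{l_0}\Big)|\tr M_*|.
\end{equation}
For a large constant $R\geq1$ put
\[
k(t)=\frac R{(T-t)^2},\qquad L_*(t)=\frac{\delta R}{T-t},\qquad
\text{so that }L_*'=\delta k.
\]
Let $U=\{1,\lambda\}\cup\{\lambda-1/l:l\geq l_0\}$. Write each integer $l$ as
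$l=4nj+4(i-1)+r$, with $1\le i\le n$ and $0\le r\le3$, and call $j$ its block. Define
\begin{gather*}
g(t,x,\lambda)=0,\qquad g(t,x,1)=c_*k(t)e^{-L_*(t)},\\
g(t,x,\lambda-1/l)=g_l(x):=10^{-l}\big(2+\sin(j^8x_i+r\pi/2)\big),
\end{gather*}
with $g(T,x,1)=0$. This function has the stated regularity. Since
$\min_ug=0$, the function $W=0$ solves (\ref{HJB}), and the optimal value is $0$.

With $\tau=\frac12\tr P$, condition (\ref{M2}) says that $u$ minimizes
\[
h(v)=g(t,x,v)-(\lambda-v)\tau,\qquad v\in U.
\]
Put $\tau_l=3l(l+1)10^{-l}$. We claim that, for every $x$,
\begin{equation}\label{select}
\lambda-1/l\ \text{ minimizes }h\quad\text{if }\tau=\tau_l\text{ and }
(\lambda-1)\tau_l\le g(t,x,1).
\end{equation}
Indeed, for $v>\lambda-1/l$ in $U$,
\[
h(v)-h(\lambda-1/l)\geq-3\cdot10^{-l}+\frac{\tau_l}{l(l+1)}=0.
\]
For $v=\lambda-1/(l-d)$, with $d\geq1$ and $l-d\geq2$, the same difference is at least
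\[
10^{-l}\big[10^d-3-\tfrac32d(d+3)\big]\geq0.
\]
Finally $h(1)\geq0=h(\lambda)$. This proves (\ref{select}).

\emph{Step 2: a change of variables.} Let $u\in U$ and $M\in\mathbb S^n$ be adapted,
and suppose that $Mw=w$, where $(L,w)\in\R\times\R^n$ solves
\begin{equation}\label{Lw}
\left\{
\begin{array}{rl}
dL=&\big(e^Lg+\frac u2|w|^2\big)dt+\ip w{dX},\qquad dX=\sqrt u\,dB,\\[2pt]
dw=&\big(e^Lg_x+(e^Lg+uk)w\big)dt+kM\,dX.
\end{array}
\right.
\end{equation}
Put
\begin{equation}\label{YpP}
Y=e^{-L},\qquad p=-Yw,\qquad P=-Y(kM-ww\T).
\end{equation}
It\^o's formula gives
\begin{equation}\label{eqs}
dY=-g\,dt+\ip p{dX},\qquad dp=-g_x\,dt+P\,dX.
\end{equation}
These are the backward equation in (\ref{state}), the adjoint equation and
(\ref{M1}). It remains to arrange (\ref{M2}) and the terminal conditions.

Set
\[
\rho=|w|^2/k,\qquad m=L-L_*-\rho/2,\qquad\nu=w/|w|.
\]
Then $\tau=\frac12kY(\rho-\tr M)$. The martingale parts of $L$ and $\rho/2$ coincide,
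so $m$ is absolutely continuous. Since $k'\geq0$,
\begin{equation}\label{mprime}
m'\geq e^Lg(1-\rho)-\frac{uk}2(|M|^2+\rho)-\frac{e^L}k\ip w{g_x}-\delta k.
\end{equation}
We shall keep $m\geq\delta$, which forces $Y\le e^{-L_*}$.

\emph{Step 3: three rules for $(u,M)$.} Let $\mathcal O$ be the set of states
$(t,X,L,w)$ with $0\le t<T$, $m>0$ and $w\neq0$. On $\mathcal O$,
\begin{equation}\label{bounds}
L\geq\delta R/T,\qquad\rho\le2L,\qquad R/T^2\le k\le L^2/\delta^2.
\end{equation}
Each rule has a relatively open domain in $\mathcal O$, on which the coefficients
of (\ref{Lw}) are smooth.

\emph{Rule A}, on $\{L-L_*<2\delta\}$. Take $u=1$ and $M=M_*(\nu)$. Here
$\rho<4\delta$, $g_x=0$ and $e^Lg\geq c_*k$. By (\ref{mprime}) and the first
inequality in (\ref{const}), $m'\geq0$. Moreover
$\tau\geq\frac12ke^{-L_*-2\delta}|\tr M_*|$. The second inequality in (\ref{const})
gives $h(1)\le-\tau/l_0$, while $h(v)\geq-\tau/l_0$ for $v\neq1$. Thus $u$ minimizes $h$.

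\emph{Rule B}, on $\{m>\delta,\ \rho<1\}$. Take $u=\lambda$ and $M=I$. Then $\tau<0$,
so $u$ minimizes $h$.

\emph{Rule C$_l$}, for $l\geq l_0$ in block $j$, on the set where
\[
\rho>\delta,\qquad10^{-8n}Y<\tau_l<Y,\qquad
-\ip\nu{Dg_l(X)}>\frac{10^{-l}j^8}{2\sqrt n}.
\]
Take $u=\lambda-1/l$ and $M=M_\theta(\nu)$, where $\theta$ is determined by
$\tr M=\rho-2\tau_l/(kY)$. Then $\tau=\tau_l<e^{-L_*}$. For large $R$ we have
$c_*k\geq\lambda-1$, so $u$ minimizes $h$ by (\ref{select}).

In the following estimates the constants do not depend on $R$, once $R$ is large.
The bounds on $\tau_l$ give $cL\le j\le l\le CL$, $e^Lg\le1$ and
$10^{-l}e^L\geq cL^{-2}$. By (\ref{bounds}), $|M|\le CL$ and
$|w|/k=\sqrt{\rho/k}\geq c/L$. Hence (\ref{mprime}) yields
\[
m'\geq cL^5-CL^4\geq0
\]
if $R$ is large.

These domains cover $\mathcal D=\mathcal O\cap\{m\geq\delta\}$. If $\rho\le\delta$,
then Rule B applies when $m>\delta$, and Rule A applies when $m=\delta$. If
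$\rho>\delta$, take the first block $j\geq1$ in which all $\tau_l$ are smaller than
$Y$. For large $R$, we have $j\geq2$ and all members of this block exceed $l_0$.
Since $1/10<\tau_{l+1}/\tau_l<1$, they satisfy $\tau_l>10^{-8n}Y$. Choose $i$ with
$|\nu_i|\geq1/\sqrt n$, and then $r$ with
\[
-\operatorname{sign}(\nu_i)\cos(j^8X_i+r\pi/2)\geq1/\sqrt2.
\]
The corresponding Rule C$_l$ applies. We now fix $R$.

\emph{Step 4: construction of the process.} The family of domains is locally
finite in $\mathcal O$. For a state in $\mathcal D$, let $2\varrho\le1$ be the largest
radius of a relatively open ball around it which lies in one domain. The function
$\varrho$ is positive and continuous. Start at a point of $\mathcal D$ with $t=0$
and $X=x_0$. Follow the first such rule until the state has moved a distance
$\varrho$, and repeat. This defines a strong solution of (\ref{Lw}) up to the limit
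of the switching times. It stays in $\mathcal D$, because $m$ does not decrease
under Rules A and C$_l$, and $m>\delta$ under Rule B.

The coefficients are bounded on compact subsets of $\mathcal O$. So the switching
times can accumulate before a time $T'<T$ only if the state leaves every such
subset. On $[0,T']$ the process $e^Lg$ is bounded and $|w|^2\le2kL$. The equation
for $L$ thus has linear growth, and neither $L$ nor $w$ explodes. The drift of
$\log|w|$ is
\[
\frac{e^L\ip\nu{g_x}}{|w|}+e^Lg+uk+\frac{uk^2(|M|^2-2)}{2|w|^2}.
\]
It is nonnegative under Rules A and B. Under the Rules C$_l$ it is bounded as long
as $L$ is bounded, since $|w|^2>\delta k$. After stopping $L$ at a finite level,
$\log|w|$ is bounded above and its drift is bounded below. Its local martingale
part is then bounded above and hence converges. So $w$ stays away from $0$, and the
solution exists on $[0,T)$.

By (\ref{YpP}) and (\ref{bounds}), $Y+|p|+|P|\le CL^3e^{-L}$, and $L\geq L_*(t)$.
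Hence $Y$, $p$ and $P$ are bounded and tend to zero uniformly as $t\uparrow T$,
faster than any power of $T-t$. By (\ref{eqs}), the control is extremal, with
$Z=\sqrt u\,p$ and $q=\sqrt u\,P$. Its cost is $Y(0)>0$.
\end{proof}

\begin{remark}
\rm The example can be made to satisfy the principle of \cite{Peng90,HJX} as well.
Add a control $\theta\in[0,2\pi]^n$ and the cost $R'\sum_i(1-\cos(x_i-\theta_i))$, and
choose $\theta(t)=X(t)$ modulo $2\pi$. This does not affect $Y,p,q$ or (\ref{M2}).
The second-order adjoint process is at least $(R'-C)(T-t)I$, which dominates $P(t)$
for large $R'$. Increasing $P$ preserves (\ref{M2}).
\end{remark}

\section{Second-order BSDEs with bounded measurable integrands}

In this section $X$ solves $dX=b(t,X)dt+\sigma(t,X)dB$ on $[0,T]$, where $b$ and
$\sigma$ are continuous and $a=\sigma\sigma\T$ is positive definite. The functions
$F(t,x,y,p,P)$ and $\phi$ are now arbitrary continuous functions. The second-order
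BSDE of \cite{CSTV} is
\begin{equation}\label{2b}
\left\{
\begin{array}{rl}
dY=&\big[\frac12\ip aP-F(t,X,Y,p,P)\big]dt+\ip p{dX},\qquad Y(T)=\phi(X(T)),\\[2pt]
dp=&A\,dt+P\,dX,\qquad P\in\mathbb S^n.
\end{array}
\right.
\end{equation}
We consider progressively measurable solutions such that, for some $N$,
\begin{equation}\label{class}
|Y|+|p|+|P|+|A|\le N(1+|X|^N).
\end{equation}
No continuity of $P$ is required. The closeness condition takes the form
\begin{equation}\label{closeF}
F(t,x,y,p,P+\gamma M)-F(t,x,y,p,P)\geq\frac\gamma2\ip{a(t,x)}{M-M^2},
\qquad\gamma>0,\ M\in\mathbb S^n_1.
\end{equation}
For $n=1$ it only says that $F$ is nondecreasing in $P$.

\begin{theorem}\label{2bsde}
Suppose that (\ref{closeF}) holds. Suppose that the problem
$v_t+F(t,x,v,Dv,D^2v)=0$, $v(T,\cdot)=\phi$, has a continuous viscosity solution $v$
of polynomial growth, and that comparison holds between semicontinuous sub- and
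supersolutions of polynomial growth. Then every solution of
(\ref{2b})--(\ref{class}) satisfies $Y(t)=v(t,X(t))$. In particular there is at
most one such solution.
\end{theorem}

\begin{proof}
Let $S$ be the closure of $\bigcup_t\{t\}\times\operatorname{supp}(X(t),Y(t))$, and put
\[
\bar v(t,x)=\sup\{y:(t,x,y)\in S\},\qquad\sup\emptyset=-\infty.
\]
This function is upper semicontinuous and is bounded above by a polynomial. By path
continuity, $Y(t)\le\bar v(t,X(t))$ for all $t$, a.s. The coefficients of $(X,Y)$
are locally bounded. So the conditional probability of a move of given size during
$[t,T]$ tends to zero as $t\uparrow T$, locally uniformly. Hence $(T,x,y)\in S$
implies $y=\phi(x)$.

We show that $\bar v$ is a subsolution where it is finite. Let $\chi$ be smooth, and
let $\bar v-\chi$ have a strict local maximum $0$ at $(t_0,x_0')$, with $t_0<T$.
Suppose that $\chi_t+F(\cdot,\chi,D\chi,D^2\chi)<0$ there. We can choose a small closed
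ball $\mathcal N$ around this point and $\epsilon,\delta>0$ such that
$\bar v\le\chi$ on $\mathcal N$, $\bar v\le\chi-\delta$ on its relative boundary, and
\[
-\chi_t-F(t,x,y,D\chi,D^2\chi)\geq4\epsilon\qquad
\text{for }(t,x)\in\mathcal N,\ |y-\chi(t,x)|\le\delta.
\]
Put $V=Y-\chi(t,X)$, $\xi=p-D\chi$ and $\Gamma=P-D^2\chi$. By the definition of $S$,
there are $t_1$ and an event in $\mathcal F_{t_1}$ of positive probability on which
$(t_1,X(t_1))$ is interior to $\mathcal N$ and $V(t_1)>-\delta$. Condition on this
event, and let $\tau$ be the first time after $t_1$ at which $V=-\delta$. This
happens no later than the exit from $\mathcal N$.

On $[t_1,\tau]$ all the processes are bounded. By uniform continuity of $F$ on
bounded sets, the drift of $V$ satisfies
\[
\mu\geq3\epsilon-K|\xi|+\mu_1,\qquad
\mu_1=\tfrac12\ip a\Gamma+F(t,X,Y,p,P-\Gamma)-F(t,X,Y,p,P),
\]
and $|\mu_1|\le\epsilon+K|\Gamma|$, for some $K$. If $-\gamma<0$ is an eigenvalue of
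$\Gamma$, then (\ref{closeF}) with $M=-\Gamma/\gamma$ gives
$\mu_1\geq-\ip a{\Gamma^2}/(2\gamma)$. Since $\mu_1$ is bounded,
$\mu_1\geq(1-\kappa)\mu_1-\epsilon$ for small $\kappa>0$. So Lemma~\ref{key} applies
with $\beta=0$ and gives $V(t_1)\le-\delta$, a contradiction.

Thus $\max(\bar v,v)$ is a subsolution, and comparison yields $Y\le v(t,X)$. For the
reverse inequality, apply the same argument to $(-Y,-p,-P,-A)$ and
$-F(t,x,-y,-p,-P)$, which also satisfies (\ref{closeF}). Finally, $Y$ determines
$p$, and $p$ determines $P$ and $A$.
\end{proof}

\begin{theorem}\label{heat}
Let $X=B$, $F=\frac\lambda2\tr P$ with $\lambda\geq0$, and $\phi=0$. The zero solution
is the only bounded solution of (\ref{2b}) in the Brownian filtration if and only if
$|\lambda-1|\le(\lambda+1)/\sqrt n$.
\end{theorem}

\begin{proof}
By the computation leading to (\ref{scalar}), the inequality is equivalent to
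(\ref{closeF}). When it holds, Theorem~\ref{2bsde} gives uniqueness.

Suppose that it fails, and let $\delta>0$ be the number in (\ref{gain}). Put
$k(t)=T^2/(T-t)^2\geq1$. We construct a solution of $dw=kM\,dB$ with $w(0)\neq0$. Let
$s_0=0$. After time $s_{j-1}$, use $M=M_*(w/|w|)$ until the first time $t_j$ at which
$w=0$. Then use $M=I$ until the time $s_j<T$ defined by
$\int_{t_j}^{s_j}k^2dt=j^{-2}$.

These times do not accumulate before $T$. Indeed, given $\mathcal F_{t_j}$, the vector
$jw(s_j)$ is standard normal. So $\sum_j|w(s_j)|=\infty$ a.s.\ on the event that all
$t_j<T$. On the other hand, $d|w|\geq k\ip{w/|w|}{dB}$ on the intervals
$[s_j,t_{j+1})$. Denoting their union by $\mathcal I$, we get
\[
\sum_{j<J}|w(s_j)|\le-\int_0^{t_J}1_{\mathcal I}\,k\ip{w/|w|}{dB}.
\]
The right side stays bounded if $\sup_Jt_J<T$. Hence $w$ is defined on $[0,T)$.

Let $L(0)=0$ and
\[
dL=\tfrac12\big[(1-\lambda)k\tr M+\lambda|w|^2\big]dt+\ip w{dB}.
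\]
Define $Y,p,P$ by (\ref{YpP}). By It\^o's formula they satisfy the equations in
(\ref{2b}) on $[0,T)$, with
\[
A=Y\big[k+\tfrac12(1-\lambda)(k\tr M-|w|^2)\big]w.
\]
The process $m=L-|w|^2/(2k)$ is absolutely continuous, and
\[
m'\geq\tfrac k2\big[(1-\lambda)\tr M-|M|^2\big].
\]
The bracket equals $\delta$ on $\mathcal I$ and $-\lambda n$ elsewhere. The integral of
$k$ over the complement of $\mathcal I$ is at most $\sum_jj^{-2}$. Hence
$m(t)\geq\frac\delta2\int_0^tk\,ds-C$, and
\[
Y+|p|+|P|+|A|\le C(\sqrt k+|w|)^3e^{-m-|w|^2/(2k)}
\le Ck^{3/2}\exp\Big(-\frac\delta2\int_0^tk\,ds\Big).
\]
The right side is bounded and tends to $0$ as $t\uparrow T$. We have obtained a
bounded solution with $Y(0)=1$.
\end{proof}

\section{Appendix}

\subsection{Solvability of the Bellman equation}

We use the following standard facts (see \cite{Krylov18,Wang}). Consider on
$[0,T]\times\R^n$ the problem
\begin{equation}\label{bell}
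W_t+\inf_v\Big[\frac12\ip{a^v}{D^2W}+\ip{\beta^v}{DW}+c^vW+f^v\Big]=0,
\qquad W(T,\cdot)=\phi\in C_b^3,
\end{equation}
with uniformly elliptic $a^v$. Let $\|\cdot\|_\alpha$ be the parabolic H\"older norm.
There is $\alpha\in(0,1)$, depending only on $n$ and the ellipticity constants, with
the following property. If the coefficients are bounded in $\|\cdot\|_\alpha$
uniformly in $v$, then (\ref{bell}) has a unique solution in
$C_b^{1+\alpha/2,2+\alpha}$. Moreover:

(E1) $\|W\|_\alpha$ is bounded in terms of $n$, $T$, $\phi$, the ellipticity constants
and the supremum norms of the coefficients;

(E2) $\|DW\|_\alpha$ is bounded in terms of these and of $\sup_v\|a^v\|_\alpha$;

(E3) $\|W_t\|_\alpha+\|D^2W\|_\alpha$ is bounded in terms of these and of the H\"older
norms of all the coefficients.

\begin{lemma}\label{pde}
Suppose that Assumption~\ref{A1} holds. There is $\epsilon_0>0$, depending only on
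$n$, $T$ and the bounds in that assumption, such that Assumption~\ref{A2} holds if
$c_z\le\epsilon_0$.
\end{lemma}

\begin{proof}
The set $\mathcal K=\{w:\|w\|_\alpha\le N_1,\ \|Dw\|_\alpha\le N_2\}$ is convex, and is
compact for locally uniform convergence of $(w,Dw)$. Suppose that $c_zN_2\le1/2$. For
$w\in\mathcal K$ put $z^v=\zeta(t,x,w,Dw,v)$, and let $b^v,\sigma^v$ be the values of
$b,\sigma$ at $(t,x,w,z^v,v)$. Define
\begin{gather*}
(c^v,d^v)=\int_0^1(g_y,g_z)(t,x,\theta w,\theta z^v,v)d\theta,\\
a^v=\sigma^v(\sigma^v)\T,\qquad\beta^v=b^v+\sigma^vd^v,\qquad f^v=g(t,x,0,0,v).
\end{gather*}
Let $\mathcal Tw$ be the solution of (\ref{bell}) with these coefficients. Their
supremum norms do not depend on $N_1$ or $N_2$, so we can fix $N_1$ by (E1). Next,
\[
\|\sigma^v\|_\alpha\le C(1+N_1)+c_zC(N_1,N_2).
\]
Fix $N_2$ by (E2), using the bound $C(1+N_1)+1$ for $\|\sigma^v\|_\alpha$. Then choose
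$\epsilon_0$ such that $\epsilon_0C(N_1,N_2)\le1$ and $\epsilon_0N_2\le1/2$.

For $c_z\le\epsilon_0$, the map $\mathcal T$ sends $\mathcal K$ into itself. It is
continuous by (E3), the Arzel\`a--Ascoli theorem and uniqueness for (\ref{bell}). By
the Schauder--Tychonoff theorem it has a fixed point $W$. Since
$z^v=(\sigma^v)\T DW$, equation (\ref{bell}) is then (\ref{HJB}). The required
regularity follows from (E3).
\end{proof}

\begin{thebibliography}{99}

\bibitem{CSTV} P. Cheridito, H. M. Soner, N. Touzi and N. Victoir, Second-order
backward stochastic differential equations and fully nonlinear parabolic PDEs.
Comm. Pure Appl. Math., 60 (2007), pp. 1081--1110.

\bibitem{Cordes} H. O. Cordes, Zero order a priori estimates for solutions of
elliptic differential equations. Proc. Sympos. Pure Math., 4 (1961), pp. 157--166.

\bibitem{Hu17} M. Hu, Stochastic global maximum principle for optimization with
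recursive utilities. Probab. Uncertain. Quant. Risk, 2 (2017), Paper No. 1.

\bibitem{HJXu} M. Hu, S. Ji and R. Xu, A global stochastic maximum principle for
forward-backward stochastic control systems with quadratic generators.
arXiv:2010.10680 (2020).

\bibitem{HJX} M. Hu, S. Ji and X. Xue, A global stochastic maximum principle for
fully coupled forward-backward stochastic systems. SIAM J. Control Optim., 56
(2018), pp. 4309--4335.

\bibitem{HJX-note} M. Hu, S. Ji and X. Xue, A note on the global stochastic maximum
principle for fully coupled forward-backward stochastic systems. arXiv:1812.10469
(2018).

\bibitem{HJX-DPP} M. Hu, S. Ji and X. Xue, Stochastic maximum principle, dynamic
programming principle, and their relationship for fully coupled forward-backward
stochastic controlled systems. ESAIM Control Optim. Calc. Var., 26 (2020), Paper
No. 81.

\bibitem{HLW} Y. Hu, F. Li and J. Wen, A global stochastic maximum principle for
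forward-backward stochastic control systems with quadratic convex generator and
unbounded terminal condition. arXiv:2609.21451 (2026).

\bibitem{Krylov80} N. V. Krylov, Controlled Diffusion Processes. Springer (1980).

\bibitem{Krylov18} N. V. Krylov, Sobolev and Viscosity Solutions for Fully Nonlinear
Elliptic and Parabolic Equations. American Mathematical Society (2018).

\bibitem{LiWei} J. Li and Q. Wei, Optimal control problems of fully coupled FBSDEs
and viscosity solutions of Hamilton--Jacobi--Bellman equations. SIAM J. Control
Optim., 52 (2014), pp. 1622--1662.

\bibitem{MaYong} J. Ma and J. Yong, Forward-Backward Stochastic Differential
Equations and Their Applications. Springer (1999).

\bibitem{MZZ} J. Ma, J. Zhang and Z. Zheng, Weak solutions for forward-backward
SDEs: a martingale problem approach. Ann. Probab., 36 (2008), pp. 2092--2125.

\bibitem{Miller} K. Miller, Nonunique continuation for uniformly parabolic and
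elliptic equations in self-adjoint divergence form with H\"older continuous
coefficients. Arch. Rational Mech. Anal., 54 (1974), pp. 105--117.

\bibitem{Peng90} S. Peng, A general stochastic maximum principle for optimal control
problems. SIAM J. Control Optim., 28 (1990), pp. 966--979.

\bibitem{Peng99} S. Peng, Open problems on backward stochastic differential
equations. In Control of Distributed Parameter and Stochastic Systems, Springer
(1999), pp. 265--273.

\bibitem{STZ} H. M. Soner, N. Touzi and J. Zhang, Wellposedness of second order
backward SDEs. Probab. Theory Related Fields, 153 (2012), pp. 149--190.

\bibitem{Wang} L. Wang, On the regularity theory of fully nonlinear parabolic
equations I, II. Comm. Pure Appl. Math., 45 (1992), pp. 27--76 and 141--178.

\bibitem{Wu13} Z. Wu, A general maximum principle for optimal control of
forward-backward stochastic systems. Automatica, 49 (2013), pp. 1473--1480.

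\bibitem{Yong10} J. Yong, Optimality variational principle for controlled
forward-backward stochastic differential equations with mixed initial-terminal
conditions. SIAM J. Control Optim., 48 (2010), pp. 4119--4156.

\bibitem{YongZhou} J. Yong and X. Y. Zhou, Stochastic Controls: Hamiltonian Systems
and HJB Equations. Springer (1999).

\bibitem{ZhouLu} M. Zhou and J. Lu, A policy gradient framework for stochastic
optimal control problems with global convergence guarantee. arXiv:2302.05816 (2023).

\bibitem{Zhou96} X. Y. Zhou, Sufficient conditions of optimality for stochastic
systems with controllable diffusions. IEEE Trans. Automat. Control, 41 (1996),
pp. 1176--1179.

\end{thebibliography}
\end{document}
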